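\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On evolutionary stability in a continuous mixed strategies model with mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the replicator equation for a density of mixed strategies in a game
with $N$ pure strategies. Mutations are modeled by the Neumann Laplacian in the
first $N-1$ probabilities. We ask whether an interior evolutionarily stable
strategy guarantees a globally attracting stationary density, and prove that it
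does if and only if $N=2$. Every Hawk or Dove game converges exponentially, at
every mutation rate $D>0$. With three strategies there can be two stationary
densities. With four or more, the stationary density can be unique and unstable.
We also show that all solutions of the standard Rock-Scissors-Paper game
converge, while after a suitable strictly dominated strategy is added, generic
solutions fail to converge for every small $D$.
\end{abstract}

\section{Introduction}

An \textit{evolutionarily stable strategy} (ESS) is a strategy which, once it is
established in a population, resists invasion by any small group playing
differently. It is called \textit{interior} when it uses every pure strategy. If
individuals can randomize, an interior ESS prescribes only their average
behavior, and many populations have the same average. Selection does not
distinguish between these populations. The choice among them is left to other
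forces, such as \textit{mutation}.

Boccabella, Natalini and Pareschi \cite{BNP} describe such a population by a
density $f(t,p)$ on the simplex of mixed strategies. In their model every
density whose mean is an interior equilibrium is stationary. They end by
proposing to represent mutations by a term $D\Delta f$. One expects this term to
remove the degeneracy and, in a game with an interior ESS, to leave a single
stationary density which attracts all solutions. We ask whether this is true.

Earlier work supports the expectation. Without mutations, the mean strategy of a
population with full support converges to an interior ESS; this theory is due to
Hines, Zeeman and Akin \cite{Hines,Zeeman,Akin}. For finitely many types, the
stabilizing effect of mutations was studied in \cite{BB,BBA}. Abe, Sakamoto and
Iwasaki \cite{ASI} proved global exponential convergence in two-player zero-sum
games when the type of a mutant does not depend on its parent. Limit cycles are
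known for general mutation rates \cite{Hofbauer}, and for Rock-Scissors-Paper
games in which a defeat costs more than a victory earns \cite{Mobilia,TS}. The
closest work is that of Ruijgrok and Ruijgrok \cite{RR}, who derived the
diffusive equation. For two strategies they expressed its stationary solutions
through Airy functions and observed convergence numerically. We know of no proof
of this convergence, and of no treatment of the question for more strategies.

Here we prove that the expectation is correct for two strategies and false for
every larger number (Corollary \ref{cor:main}). For two strategies with negative
frequency dependence, the relative entropy decays exponentially for every $D>0$
(Theorem \ref{thm:two}). For three strategies we construct a game with an
interior ESS and two stationary densities, concentrated near different pure
strategies (Theorem \ref{thm:three}).

With four strategies, instability occurs in a familiar game. In the standard
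Rock-Scissors-Paper game every solution tends to the uniform density. Add a
fourth strategy which loses the same positive amount to each of the other three.
The stationary density is still unique, but for every small $D$ it is unstable,
with an eigenvalue whose real part is of order $D^{2/3}$. The mean strategy then
has no limit for generic initial data. The same holds for every nonzero zero-sum
game in which the uniform mixture is an equilibrium (Theorem \ref{thm:four}).
Some nearby games with an ESS have periodic solutions (Theorem \ref{thm:hopf}).
Both kinds of counterexample come from the acute angles of the simplex, near
which mutations are less costly.

Section 2 contains the model, an entropy identity and an estimate for acute
angles. Sections 3, 4 and 5 treat two, three, and four or more strategies. The
last section records what remains open.

\section{A mixed strategies model with mutations}

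\subsection{Setting of the model}

Let $\mathcal A=(a_{ij})$ be an $N\times N$ payoff matrix and let $n=N-1$. As in
\cite{BNP}, a mixed strategy is a point of
\[
\T=\{p\in\R^n: p_1,\dots,p_n\ge0,\ p_N:=1-p_1-\dots-p_n\ge0\}.
\]
Integrals are over $\T$ unless stated otherwise, and $\nu$ is the outer normal.
A \textit{density} is a nonnegative continuous function $f$ with $\int f=1$. Its
mean is $M(f)=\int pf$. Against the strategy $m\in\T$, the advantage of the
$i$-th pure strategy over the last one is the $i$-th component of
\[
W(m)=\upsilon+\Theta m,\qquad \upsilon_i=a_{iN}-a_{NN},\quad
\Theta_{ij}=a_{ij}-a_{iN}-a_{Nj}+a_{NN}.
\]
Every affine map $W$ comes from some payoff matrix. For $D>0$ we consider
\begin{equation}\label{model}
\partial_t f=D\Delta f+f\,(p-M(f))\cdot W(M(f)),\qquad
\partial_\nu f=0\ \text{ on }\partial\T .
\end{equation}
This is the equation proposed in \cite[Section 7]{BNP}, with the mass-preserving
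boundary condition of \cite{RR}. Multiplying $\mathcal A$ and $D$ by the same
positive number only changes the unit of time.

The game is \textit{stable} \cite{HSa} if $\xi\cdot\Theta\xi\le0$ for all $\xi$.
Zero-sum games are stable. An interior point $m^*$ is an ESS exactly when
$W(m^*)=0$ and $\xi\cdot\Theta\xi<0$ for all $\xi\ne0$. More generally, $m^*\in\T$
is an ESS if $(m^*-m)\cdot W(m)>0$ for all $m\in\T\setminus\{m^*\}$, and we then
call it a \textit{global ESS}; see \cite{HS}.

We use some standard facts. The Neumann Laplacian on $\T$ has compact resolvent
in $L^2$, and its heat kernel is continuous and strictly positive on
$\T\times\T$. The reaction term is a polynomial map on $L^2$ and on $C(\T)$, and
it has integral zero when $\int f=1$. On densities the factor multiplying $f$ is
uniformly bounded. Hence every density generates a unique global solution, which
remains a density. Comparison with the heat equation on $[t-1,t]$ gives
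\begin{equation}\label{bounds}
C^{-1}\le f(t,p)\le C\qquad (t\ge1).
\end{equation}
Orbits are relatively compact in $C(\T)$, so a solution which converges in $L^1$
converges uniformly. Throughout, $C$ and $\kappa$ denote positive constants
which may change from line to line.

\subsection{Stationary solutions and relative entropy}

For $w\in\R^n$, let $g_w>0$ be the principal Neumann eigenfunction of
$D\Delta+w\cdot p$, with $\int g_w=1$. Let $\lambda(w)$ be its eigenvalue and
$m_w=M(g_w)$. Integrating the eigenvalue equation gives
\begin{equation}\label{load}
\lambda(w)=w\cdot m_w .
\end{equation}
Thus the stationary densities are exactly the $g_w$ with $w=W(m_w)$. At least
one exists, by Brouwer's theorem applied to $m\mapsto m_{W(m)}$.

Fix a stationary density $g=g_w$, with mean $m$. For a positive density
$f\in H^1$ put $u=\log(f/g)$, $M=M(f)$, and
\[
\mathcal H=-\int gu,\qquad
\mathcal I=D\int g|\nabla u|^2+D\int\nabla g\cdot\nabla u-w\cdot(M-m).
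\]
Testing (\ref{model}) with $g/f=e^{-u}$, we obtain
\begin{equation}\label{entropy}
\frac{d\mathcal H}{dt}=(M-m)\cdot\Theta(M-m)-\mathcal I .
\end{equation}
The use of $\mathcal H$ is classical. For the mutations considered in \cite{ASI},
the term corresponding to $\mathcal I$ is a sum of squares. Here it has no
evident sign.

\begin{lemma}\label{lem:criterion}
Suppose that the game is stable and that
$\mathcal I\ge\kappa e^{-\mathcal H}\int g|\nabla u|^2$ for all positive densities
$f\in H^1$. Then every solution converges to $g$, exponentially fast in $L^1$.
\end{lemma}

\begin{proof}
By (\ref{bounds}), $u$ and $\mathcal H$ are bounded for $t\ge1$. The function
$v=u+\mathcal H$ satisfies $\int gv=0$, so Poincar\'e's inequality gives
\[
\mathcal H\le e^{\mathcal H}-1=\int g(e^v-1-v)\le C\int gv^2
\le C\int g|\nabla u|^2\le C\mathcal I .
\]
By (\ref{entropy}), $\mathcal H$ decays exponentially. Finally
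$\|f-g\|_1^2\le2\mathcal H$ by Pinsker's inequality.
\end{proof}

If $w=0$, then $g$ is constant and $\mathcal I=D\int g|\nabla u|^2$. This proves
the following.

\begin{proposition}\label{prop:uniform}
If the game is stable and $W$ vanishes at the barycenter of $\T$, then for every
$D>0$ all solutions converge exponentially in $L^1$ to the uniform density.
\end{proposition}

\subsection{The effect of an acute angle}

Let $-\sigma_1=-1.018\ldots$ be the largest zero of $\mathrm{Ai}'$, and let
$\phi(t)=\mathrm{Ai}(t-\sigma_1)$. Then
\[
-\phi''+t\phi=\sigma_1\phi,\qquad \phi'(0)=0,\qquad
\phi>0>\phi'\ \text{ on }(0,\infty),
\]
and $\phi,\phi'$ decay faster than exponentially. The number $\sigma_1$ is the
lowest Neumann eigenvalue of $-d^2/dt^2+t$ on the half-line. It is also the
limit of the lowest Neumann eigenvalue on $[0,L]$ as $L\to\infty$.

That corners can lower a principal eigenvalue is a familiar idea; see \cite{LP}
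for the Robin problem. We need the following version.

\begin{lemma}\label{lem:corner}
Let $n\ge2$, let $F$ be a facet of $\T$, and let $z$ be the distance to its
hyperplane. There is $\kappa>0$ such that, for small $\eps$, the lowest Neumann
eigenvalue of $-\Delta+\eps^{-3}z$ is at most $(\sigma_1-\kappa)\eps^{-2}$.
\end{lemma}

\begin{proof}
On every facet other than $F$, $\partial_\nu z$ equals $0$ or $n^{-1/2}$. It
equals $n^{-1/2}$ on at least one facet $F'$. Put $\varphi=\phi(z/\eps)$, so that
$\partial_\nu\varphi\le0$ on $\partial\T$. For smooth $\chi$, integration by
parts gives
\begin{equation}\label{trial}
\int|\nabla(\varphi\chi)|^2+\int(\eps^{-3}z-\sigma_1\eps^{-2})\varphi^2\chi^2
=\int\varphi^2|\nabla\chi|^2+\int_{\partial\T}\chi^2\varphi\,\partial_\nu\varphi .
\end{equation}
Take $\chi=e^{-\eta y/\eps}$, where $y$ is the distance to the hyperplane of
$F'$. Since $y,z$ are part of an affine coordinate system,
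$\int\varphi^2\chi^2\le C\eps^2/\eta$, with $C$ independent of $\eta$ and $\eps$.
The first term on the right of (\ref{trial}) is therefore at most $C\eta$. The
boundary integral over $F'$ does not depend on $\eta$ and has a negative limit
as $\eps\to0$. For a small fixed $\eta$, the right side is thus below a negative
constant. Divide by $\int\varphi^2\chi^2$.
\end{proof}

\section{Two strategies games}

For $N=2$ we have $\T=[0,1]$, and $\Theta$ is the number
$\alpha=a_{11}-a_{12}-a_{21}+a_{22}$. We verify the inequality in Lemma
\ref{lem:criterion} for every $g_w$.

\subsection{Stationary solutions}

The case $w=0$ is settled. By the reflection $p\mapsto1-p$ we may assume $w<0$.
Put $x=Lp$ with $L^3=|w|/D$, and rescale densities and means accordingly. Then
\begin{equation}\label{airy}
g''=(x-m)g\ \text{ on }[0,L],\qquad g'(0)=g'(L)=0,
\end{equation}
where $g$ has unit mass and mean $m$. In this section integrals are over
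$[0,L]$. Let $G(x)=\int_0^xg$.

\begin{lemma}\label{lem:airy}
For every $L>0$:
\begin{enumerate}[(a)]
\item $m^3<1.08$;
\item $g$ is nonincreasing, $\int g'^2/g\le m$, and $g(x)\ge e^{-mx^2/2}/(2m)$;
\item $(1-G)/g$ is nonincreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The number $m$ is the lowest Neumann eigenvalue of $-d^2/dx^2+x$. The
Rayleigh quotient of $e^{-bx^2/2}$ is the average of the increasing function
$b^2x^2+x$ with weight $e^{-bx^2}$. It is at most its value for $L=\infty$, which
is $b/2+(\pi b)^{-1/2}$. Taking $b=\pi^{-1/3}$ gives $m^3\le27/(8\pi)<1.08$.

(b) Let $\tau=-g'/g$. It vanishes at both ends, and
\begin{equation}\label{stein}
\tau(x)g(x)=\int_x^L(y-m)g(y)\,dy=\int_0^x(m-y)g(y)\,dy\ge0 .
\end{equation}
From (\ref{airy}) we get
\[
\tau'=\tau^2-x+m,\qquad \tau''=2\tau\tau'-1,\qquad (g^2\tau'')'=2g^2\tau'^2\ge0 .
\]
Since $\tau''(L)=-1$, the function $\tau$ is concave. Hence $\tau'\le\tau'(0)=m$.
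It follows that $\int g\tau^2=\int g\tau'\le m$ and $g(x)\ge g(0)e^{-mx^2/2}$. A
density bounded by $g(0)$ has mean at least $1/(2g(0))$, so $g(0)\ge1/(2m)$.

(c) Let $r=(1-G)/g$, so that $r'=\tau r-1$. By (\ref{stein}), $(x-m)r\le\tau$.
Therefore
\[
(\tau r)'=\tau^2r-(x-m)r+\tau(\tau r-1)\ge2\tau(\tau r-1).
\]
The function $\tau r$ vanishes at both ends, and this inequality excludes an
interior maximum larger than $1$.
\end{proof}

\subsection{Asymptotic behavior of the solutions}

\begin{proposition}\label{prop:ineq}
Let $g$ be as in (\ref{airy}), let $u\in H^1$ satisfy $\int gu=0$, and let $M$ be
the mean of the density proportional to $ge^u$. Then
\begin{equation}\label{ineq}
\Big(\int gu'^2+\int g'u'+M-m\Big)\int ge^u\ \ge\ \frac1{20}\int gu'^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put
\[
E=\int gu'^2,\qquad \Gamma=-\int g'u'=\int xgu,\qquad \mu=m+\Gamma-E,
\]
and $\Phi(t)=e^t-1-t\ge0$. The left side of (\ref{ineq}) equals
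\[
\int(x-\mu)ge^u=E+\int(x-\mu)g\,\Phi(u).
\]
It is therefore enough to prove, when $\mu>0$, that
\begin{equation}\label{J}
J:=\int_0^{\min(\mu,L)}(\mu-x)g\,\Phi(u)\,dx\le0.95\,E .
\end{equation}

Write $E=ms^2$ with $s\ge0$, and $\mu=\rho m$. Lemma \ref{lem:airy}(b) and the
Cauchy--Schwarz inequality give $\Gamma\le ms$. So $0<\rho\le1+s-s^2$, and
\[
\rho\le\tfrac54,\qquad s<2,\qquad s\rho\le1 .
\]
The last inequality follows from $1-s(1+s-s^2)=(1-s)^2(1+s)$.

Since $\int gu=0$, we have $u(x)=\int_0^xGu'-\int_x^L(1-G)u'$. We apply the
Cauchy--Schwarz inequality, the monotonicity of $g$ and of $(1-G)/g$, and the
identity $\int(1-G)=m$:
\begin{align*}
g(x)u(x)^2&\le E\,g(x)\Big(\int_0^x\frac{G^2}{g}+\int_x^L\frac{(1-G)^2}{g}\Big)\\
&\le E\big(G(x)\,x+(1-G(x))\,m\big)\le E\max(x,m).
\end{align*}
Let $\bar\rho=\max(\rho,1)$. For $x\le\mu$, Lemma \ref{lem:airy}(a),(b) now give
$|u(x)|\le z$, where
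\[
z^2=2.16\,s^2\bar\rho\,e^{0.54\bar\rho^2}.
\]
Let $\psi(t)=\Phi(t)/t^2=\sum_{j\ge0}t^j/(j+2)!$. Then $\Phi(u)\le u^2\psi(z)$ for
$x\le\mu$, and
\[
J\le E\,\psi(z)\int_0^\mu(\mu-x)\max(x,m)\,dx
\le1.08\,E\,\psi(z)\Big(\frac{\rho^2}2+\frac{(\bar\rho-1)^3}6\Big).
\]
We use the values $\psi(2.01)<1.11$ and $\psi(4)<4$.

If $\rho\ge1$, then $z^2\le2.16\,\rho^{-1}e^{0.54\rho^2}$. This expression
increases on $[1,\frac54]$ and is less than $4.02$ at $\frac54$. Thus $z<2.01$ and
$J\le1.08\cdot1.11\cdot0.79\,E\le0.95\,E$.

If $\rho<1$, then $z\le2s$ and $J\le0.54\,\rho^2\psi(2s)E$. For $s\le1$ we have
$\rho^2\psi(2s)<1.11$. For $1\le s\le2$ we have $\rho^2\psi(2s)\le s^{-2}\psi(2s)$.
The last function is convex, being a positive combination of integer powers of
$s$, and it is less than $1.11$ at $s=1$ and $s=2$. So $J\le0.6\,E$, and
(\ref{J}) is proved.
\end{proof}

Apply (\ref{ineq}) to $\log(f/g)+\mathcal H$ and return to the variable $p$. The
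result is $\mathcal I\ge\frac D{20}e^{-\mathcal H}\int_0^1g\,|\partial_p\log(f/g)|^2$.
Lemma \ref{lem:criterion} then gives our first theorem.

\begin{theorem}[Global convergence]\label{thm:two}
Let $N=2$, $\alpha\le0$ and $D>0$. Equation (\ref{model}) has a unique stationary
density. Every solution converges to it uniformly, and exponentially fast in
$L^1$.
\end{theorem}

This covers every Hawk or Dove game, and also the Prisoner's Dilemma matrix used
in the numerical tests of \cite{BNP}.

\section{Three strategies games}

Let $N=3$ and write $p=(x,z)$. By scaling we may take $D=1$. We consider strong
selection against $z$, which confines the population near the side $z=0$. This
side has a right angle at $x=0$ and an acute angle at $x=1$. A weaker selection
against $x$ competes with the advantage of the acute angle.

\subsection{Concentration of the principal eigenfunction}

For $a>0$ and $b\ge0$ put
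\begin{equation}\label{field}
w=-(b\eps^{-2},a^3\eps^{-3}),\qquad m_w=(X,\eps Z),\qquad
\mathcal E=\mathcal E_\eps(a,b)=-\eps^2\lambda(w).
\end{equation}
Then $\mathcal E$ is the lowest eigenvalue of the form
\[
Q(h)=\int\eps^2|\nabla h|^2+(bx+a^3z/\eps)h^2,\qquad h\in H^1 .
\]
By (\ref{load}) and the definition,
\begin{equation}\label{load3}
bX+a^3Z=\mathcal E,\qquad \mathcal E_\eps(a,0)=a^2\mathcal E_{\eps/a}(1,0).
\end{equation}
Let $\sigma_0=\liminf_{\eps\to0}\mathcal E_\eps(1,0)\ge0$ and $d=\sigma_1-\sigma_0$.
Lemma \ref{lem:corner} shows that $d>0$. In this section $\eps$ tends to zero
along a sequence which realizes this lower limit.

\begin{lemma}\label{lem:wells}
\begin{enumerate}[(a)]
\item If $a=1$ and $0<b<d$, then $(X,Z)\to(1,\sigma_0)$.
\item If $b>a^2d$, then $(X,Z)\to(0,\sigma_1/a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $\eta>0$ we have the lower bounds
\begin{align}
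Q(h)&\ge\int(a^2\sigma_1+bx-o(1))h^2 &&\text{if $h=0$ for $x\ge1-\eta$},\label{L1}\\
Q(h)&\ge\int(a^2\sigma_0+bx-o(1))h^2 &&\text{for all $h$}.\label{L2}
\end{align}
The first comes from the one-dimensional problem on each vertical segment, whose
length is at least $\eta$. The second comes from (\ref{load3}). We also have
\begin{equation}\label{U}
\mathcal E\le\mathcal E_\eps(a,0)+b,\qquad \mathcal E\le a^2\sigma_1+o(1).
\end{equation}
For the second bound, use (\ref{trial}) with $\eps/a$ in place of $\eps$ and a
function $\chi(x)$ supported in $[0,\eta]$, and then let $\eta\to0$.

Write $g=g_w$. Call a relatively open interval $I\subset[0,1]$ \textit{forbidden}
if, for some $\kappa>0$ and all small $\eps$, we have
$Q(h)\ge(\mathcal E+\kappa)\|h\|_2^2$ whenever $h$ is supported in $\{x\in I\}$.
The usual localization formula
\begin{equation}\label{IMS}
Q(\chi g)=\mathcal E\|\chi g\|_2^2+\eps^2\|\chi'g\|_2^2,\qquad \chi=\chi(x),
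\end{equation}
gives $\|\chi g\|_2\le C\eps\|\chi'g\|_2$ for smooth $\chi$ supported in a
forbidden interval $I$. Applying this twice, with nested cutoffs, we get
\[
\|g\|_{L^2(\{x\in K\})}\le C\eps^2\|g\|_2\qquad\text{for compact }K\subset I .
\]
Nash's inequality $\|g\|_2^2\le C\|g\|_{H^1}\|g\|_1$ and the bound
$\|\nabla g\|_2\le C\eps^{-1}\|g\|_2$ give $\|g\|_2\le C/\eps$. So both $g$ and
$g^2/\|g\|_2^2$ give vanishing mass to $\{x\in K\}$.

In case (a), $\mathcal E\le\sigma_0+b+o(1)$ and $\sigma_0+b<\sigma_1$. By
(\ref{L1}), every interval $[0,1-\eta)$ is forbidden. Hence $X\to1$, and
(\ref{L2}) with $h=g$ shows that $\mathcal E\to\sigma_0+b$.

In case (b), we use the second bound in (\ref{U}). For small $\eta$, the interval
$(\eta,1-\eta)$ is forbidden by (\ref{L1}), and $(1-2\eta,1]$ is forbidden by
(\ref{L2}). Hence $X\to0$. Choose $\chi$ equal to $1$ near $0$ and to $0$ near
$1$. Then $\|\chi g\|_2/\|g\|_2\to1$, so (\ref{IMS}) and (\ref{L1}) show that
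$\mathcal E\to a^2\sigma_1$.

In both cases the limit of $Z$ follows from (\ref{load3}).
\end{proof}

\subsection{Multiple stationary solutions}

\begin{theorem}[Nonuniqueness]\label{thm:three}
For every $D>0$ and $\eta>0$ there is a three strategies game with an interior
ESS for which (\ref{model}) has two distinct stationary densities. Their means
lie within $\eta$ of the pure strategies $(1,0)$ and $(0,0)$ respectively.
\end{theorem}

\begin{proof}
Let $t>0$ be small. Define $w$ and $w'$ by (\ref{field}), with parameters
\[
(a,b)=(1,\ d-t^2),\qquad (a',b')=(1+t,\ (1+t)^2d+t^2).
\]
The point $m^*=(\frac12,\frac14\eps d)$ is interior for small $\eps$. Put
\[
\xi_1=m_w-m^*,\quad \xi_2=m_{w'}-m_w,\qquad \zeta_1=w,\quad \zeta_2=w'-w,
\]
and $S=\operatorname{diag}(1,\eps)$. By Lemma \ref{lem:wells}, as $\eps\to0$,
\begin{align*}
S^{-1}\xi_1&\to(\tfrac12,\ \sigma_0-\tfrac d4), &
-\eps^2S\zeta_1&=(d,1)+O(t^2),\\
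S^{-1}\xi_2&\to(-1,\ d+O(t)), &
-\eps^2S\zeta_2&=(2dt,3t)+O(t^2).
\end{align*}
Therefore the matrix $B_{ij}=-\eps^2\xi_i\cdot\zeta_j$ converges to
\[
\begin{pmatrix}\sigma_0+\frac d4+O(t^2)&O(t)\\ O(t)&dt+O(t^2)\end{pmatrix}.
\]
Fix $t$ so small that the symmetric part of this limit is positive definite. For
small $\eps$ the same is true of $B$. In particular $B$ is invertible, so
$\xi_1,\xi_2$ is a basis of $\R^2$.

Define $\Theta$ by $\Theta\xi_j=\zeta_j$, and let $W(m)=\Theta(m-m^*)$. In this
basis the bilinear form of $\Theta$ has matrix $-\eps^{-2}B$, so $m^*$ is an
interior ESS. By construction $W(m_w)=w$ and $W(m_{w'})=w'$. Thus $g_w$ and
$g_{w'}$ are stationary. Their means tend to $(1,0)$ and $(0,0)$.
\end{proof}

\section{Games with four or more strategies}

Let $n\ge3$, $\one=(1,\dots,1)^T\in\R^n$ and $P=I-\frac1n\one\one^T$. Fix a real
$n\times n$ matrix $R$ with
\[
R^T=-R\ne0,\qquad R\one=0 .
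\]
It defines a zero-sum game in which the uniform mixture is an equilibrium. By
Proposition \ref{prop:uniform}, all solutions for the game $R$ converge. We now
add one strategy. For $c>0$ and $\delta\ge0$ let
\begin{equation}\label{game}
\mathcal A=\begin{pmatrix}R-\delta P&c\one\\-c\one^T&0\end{pmatrix},
\qquad W(m)=(R-\delta P)m+c\one .
\end{equation}
The new strategy is strictly dominated by the uniform mixture $m^*=\one/n$ of the
old ones. For $\delta=0$ the game is zero-sum. For $\delta>0$, $m^*$ is a global
ESS, since $(m^*-m)\cdot W(m)=\delta|Pm|^2+c\,m_N$, where $m_N=1-\one\cdot m$.

\subsection{The stationary solution}

\begin{proposition}\label{prop:unique}
For all $D>0$ and $\delta\ge0$, the only stationary density of the game
(\ref{game}) is $g=g_{c\one}$.
\end{proposition}

\begin{proof}
The function $g_{c\one}$ is symmetric in $p_1,\dots,p_n$. Its mean is thus a
multiple of $\one$, and it is stationary.

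We claim that $w_i>w_j$ implies $(m_w)_i>(m_w)_j$. Let $\pi$ exchange $p_i$ and
$p_j$, and let $h=g_w-g_w\circ\pi$. Then
\[
(\lambda(w)-D\Delta-w\cdot p)\,h=(w_i-w_j)(p_i-p_j)\,g_w\circ\pi .
\]
The operator on the left is nonnegative, and the right side is positive on
$\Omega=\T\cap\{p_i>p_j\}$. Test the equation with the function equal to
$\min(h,0)$ on $\Omega$ and to $0$ elsewhere. It belongs to $H^1$, because $h=0$
where $p_i=p_j$. The left side becomes nonnegative, which forces $h\ge0$ on
$\Omega$. Since $h\not\equiv0$,
\[
(m_w)_i-(m_w)_j=\int_\Omega(p_i-p_j)h>0 .
\]
Consequently $Pw\cdot m_w=\frac1n\sum_{i<j}(w_i-w_j)((m_w)_i-(m_w)_j)$ is positive
unless $Pw=0$. If $g_w$ is stationary, then $Pw=(R-\delta P)m_w$, and
$Pw\cdot m_w=-\delta|Pm_w|^2\le0$. Hence $Pw=0$ and $w=c\one$.
\end{proof}

From now on, constants do not depend on $D$ or $\delta$. Put
\[
z=\frac{p_N}{\sqrt n},\qquad \eps=\Big(\frac{D}{c\sqrt n}\Big)^{1/3},\qquad
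V=cp_N=D\eps^{-3}z .
\]
Then $-D\Delta g+Vg=E_0g$, with $E_0=\int Vg>0$. The number
$E_1=\sigma_1D\eps^{-2}$ is a constant multiple of $\eps$, and Lemma
\ref{lem:corner} gives
\begin{equation}\label{gap}
E_1-E_0\ge\kappa\eps
\end{equation}
for small $D$. We also define
\[
\ell=\frac{p_1-p_2}{\sqrt2},\qquad \gamma=\int g\ell^2,\qquad
\beta=D\int_{\partial\T}g\,\ell\,\partial_\nu\ell-2D .
\]
The sign of $\beta$ will decide whether oscillations grow. For a uniform density
the same formula would give $\beta=-D$.

\begin{lemma}\label{lem:g}
For small $D$:
\begin{enumerate}[(a)]
\item $|\nabla g|\le CD^{-1/2}g$;
\item $\int g(V-E_0)^2\le C\eps^2$;
\item $\kappa\eps^2\le\beta\le C\eps^2$;
\item $\kappa\le\gamma\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use Bernstein's method. First replace $\T$ by a smooth uniformly convex
subdomain, and let $v$ be the logarithm of the principal eigenfunction there. It
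solves $\Delta v+|\nabla v|^2=U$, where $U$ is affine and $|U|+|\nabla U|\le C/D$.
The function $S=|\nabla v|^2$ satisfies
\[
\tfrac12\Delta S+\nabla v\cdot\nabla S=|\nabla^2v|^2+\nabla U\cdot\nabla v .
\]
By convexity and the Neumann condition, $\partial_\nu S<0$ at boundary points
where $S>0$. A positive maximum of $S$ is therefore interior. At such a point
$(S-U)^2\le n|\nabla^2v|^2\le n|\nabla U|\sqrt S$, whence $S\le C/D$. Now exhaust
$\T$ by such subdomains. The normalized eigenfunctions are uniformly Lipschitz
and bounded below. A subsequence converges to a positive weak Neumann
eigenfunction on $\T$, which must be $g$.

(b) For smooth $\psi$, Green's formula reads
\begin{equation}\label{green}
D\int_{\partial\T}g\,\partial_\nu\psi=\int g\,\big(D\Delta\psi-(V-E_0)\psi\big).
\end{equation}
Take $\psi=\sum_{i\le n}e^{-p_i/\eps}+(1-\frac1{2n})e^{-p_N/\eps}$. Let $\Sigma$ be
the union of the facets $\{p_i=0\}$, $i\le n$. On $\Sigma$ we have
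$\eps\,\partial_\nu\psi\ge\frac1{2n}$. On $\{p_N=0\}$ some $p_i$ is at least
$1/n$, so
\[
\eps\sqrt n\,\partial_\nu\psi=n-\tfrac12-\sum_{i\le n}e^{-p_i/\eps}\ge\tfrac14 .
\]
The right side of (\ref{green}) is at most $C\eps$. Hence
\begin{equation}\label{trace}
\int_{\partial\T}g\le C/\eps .
\end{equation}
Now (\ref{green}) with $\psi=V-E_0$ gives (b).

(c) By symmetry,
\[
\int_{\partial\T}g\,\ell\,\partial_\nu\ell=\int_{\{p_1=0\}}g\,p_2
=\frac1{n(n-1)}\int_\Sigma g\,(1-p_N).
\]
The upper bound follows from (\ref{trace}). Since $E_0\le E_1$, we have
$\int gz\le\sigma_1\eps$. So at least half of the mass of $g$ lies in
$\{z\le2\sigma_1\eps\}$, and $\varphi=\phi(z/\eps)$ satisfies
$\int g\varphi\ge\kappa$. Formula (\ref{green}) with $\psi=\varphi$ becomes
\[
\frac{D}{\eps\sqrt n}\int_\Sigma g\,|\phi'(z/\eps)|=(E_1-E_0)\int g\varphi .
\]
By (\ref{gap}), the integral on the left is at least $\kappa/\eps$. By
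(\ref{trace}) and the decay of $\phi'$, the part where $p_N\ge\frac12$ contributes
$o(1/\eps)$. Thus $\int_\Sigma g(1-p_N)\ge\kappa/\eps$, which proves the lower
bound.

(d) Take $\psi=\varphi\,p_1\cdots p_n$ in (\ref{green}). The product vanishes on
$\Sigma$, and $\partial_\nu\varphi=0$ on $\{p_N=0\}$. So $\partial_\nu\psi=O(1)$,
and (\ref{trace}) gives $(E_1-E_0)\int g\psi=O(D/\eps)$. Hence
$\int g\psi=O(\eps)$. On the set $\{z\le2\sigma_1\eps,\ |Pp|\le\frac1{2n}\}$ we have
$\psi\ge\kappa$, so this set has mass $O(\eps)$. It follows that
$\{|Pp|>\frac1{2n}\}$ has mass at least $\frac14$. By symmetry
$(n-1)\gamma=\int g|Pp|^2$, so $\gamma\ge\kappa$. The upper bound holds because
$|\ell|\le1$.
\end{proof}

\subsection{Instability of the stationary solution}

Let $H=-D\Delta+V-E_0$, with Neumann conditions. It is nonnegative, and its
kernel is spanned by $g$. On functions $h\in L^2$ with $\int h=0$, the
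linearization of (\ref{model}) at $g$ is
\[
\mathcal Lh=-Hh-c\,(\one\cdot M(h))\,g+g\,(p-M(g))\cdot\Theta M(h).
\]
This space splits into two invariant subspaces. The first consists of the
symmetric functions with integral zero. There $\Theta M(h)=0$, and orthogonal
projection onto $g^\perp$ shows that all eigenvalues of $\mathcal L$ are negative.
The second is the orthogonal complement $Y$ in $L^2$ of all symmetric functions.
There $\one\cdot M(h)=0$ and
\begin{equation}\label{lin}
\mathcal Lh=-Hh+g\,p\cdot(R-\delta P)M(h),\qquad h\in Y .
\end{equation}

For complex $s\notin(-\infty,0)$, the operator $s+H$ is invertible on $Y$. The
map $\zeta\mapsto M\big((s+H)^{-1}(g\,\zeta\cdot p)\big)$ acts on $\one^\perp$ and
commutes with permutations. By Schur's lemma it is multiplication by the number
\[
k(s)=\int\ell\,(s+H)^{-1}(g\ell).
\]
Hence such an $s$ is an eigenvalue of $\mathcal L$ if and only if
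\begin{equation}\label{char}
(i\omega-\delta)\,k(s)=1
\end{equation}
for some eigenvalue $i\omega$ of $R$ on $\one^\perp$.

\begin{lemma}\label{lem:k}
For every $\omega_0>0$ there are $\rho_0,C>0$ such that, for small $D$,
\[
k(s)=\frac\gamma s+\frac{\beta+e(s)}{s^2},\qquad |e(s)|\le C\eps^{5/2},
\]
whenever $\re s\ge-\rho_0$ and $|\im s|\ge\omega_0$.
\end{lemma}

\begin{proof}
For $u,v\in H^1$ put
\begin{align}
\mathfrak a(u,v)&=D\int\nabla(gu)\cdot\nabla\bar v+\int(V-E_0)gu\bar v\label{a1}\\
&=D\int g\nabla u\cdot\nabla\bar v-D\int\bar v\,\nabla g\cdot\nabla u .\label{a2}
\end{align}
The two expressions agree by the equation for $g$. Integrating by parts in
(\ref{a2}) gives $\mathfrak a(\ell,\ell)=-\beta$. Define $r\in H^1$ by
$s(s+H)^{-1}(g\ell)=g(\ell+r)$. Then
\begin{equation}\label{weak}
s\int gr\bar v+\mathfrak a(r,v)=-\mathfrak a(\ell,v)\qquad\text{for all }v\in H^1 .
\end{equation}
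Since $sk(s)=\gamma+\int gr\ell$, the choice $v=\ell$ shows that
$e(s)=-\mathfrak a(r,\ell)$.

Let $A^2=\int g|r|^2$ and $B^2=D\int g|\nabla r|^2$. By (\ref{a2}) and Lemma
\ref{lem:g}(a),
\[
q:=|\mathfrak a(\ell,r)|\le C\sqrt D\,(A+B),\qquad |\im\mathfrak a(r,r)|\le CAB .
\]
Using the equation for $g$ once more,
\[
\re\mathfrak a(r,r)=B^2+\tfrac12\int(V-E_0)g|r|^2\ge B^2-\tfrac12E_0A^2 .
\]
The imaginary and real parts of (\ref{weak}) with $v=r$ therefore give
\[
\omega_0A^2\le CAB+q,\qquad B^2\le(\rho_0+\tfrac12E_0)A^2+q .
\]
The first inequality implies $A^2\le C(B^2+q)$, with $C$ independent of
$\rho_0$. For small $\rho_0$ and $D$ we deduce $A^2+B^2\le Cq$, and so
$A+B\le C\sqrt D$. Finally, by (\ref{a1}) and Lemma \ref{lem:g}(a),(b),
\[
|\mathfrak a(r,\ell)|\le C\sqrt D\,(A+B)+C\eps A\le C\eps^{5/2}.\qedhere
\]
\end{proof}

\begin{theorem}[Instability]\label{thm:four}
Let $n\ge3$, let $R\neq0$ be skew-symmetric with $R\one=0$, and let $c>0$. There
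are $C,D_0>0$ such that, for $0<D<D_0$ and $0\le\delta\le C^{-1}D^{2/3}$, the game
(\ref{game}) has the following properties.
\begin{enumerate}[(a)]
\item The linearization at the unique stationary density has a nonreal
eigenvalue $s$ with $C^{-1}D^{2/3}\le\re s\le CD^{2/3}$.
\item The initial densities for which $M(f(t))$ has a limit as $t\to\infty$ form
a meager subset of the space of densities, with the uniform topology.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose an eigenvalue $i\omega$ of $R$ with $\omega>0$. By Lemma
\ref{lem:g}(d) we can fix $\omega_0\le\omega\gamma/2$ independently of $D$. Let
$|\delta|\le\eps$. On the disc $|s-i\omega\gamma|\le\min(\rho_0,\omega_0)$,
equation (\ref{char}) reads
\begin{equation}\label{fixed}
s=(i\omega-\delta)\Big(\gamma+\frac{\beta+e(s)}s\Big).
\end{equation}
The right side is holomorphic and equals $i\omega\gamma+O(\eps)$. By Rouch\'e's
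theorem there is exactly one root $s(\delta)$ in the disc, and it is simple.
Substituting $s=i\omega\gamma+O(\eps)$ in the right side, we find
\begin{equation}\label{root}
s(\delta)=i\omega\gamma-\delta\gamma+\frac\beta\gamma+O(\eps^{5/2}).
\end{equation}
Lemma \ref{lem:g}(c),(d) now give (a).

(b) Suppose that $M(f(t))$ converges. Every point of the limit set of the orbit
then lies on a bounded solution, defined for all real times, with constant mean.
Such a solution satisfies an autonomous linear equation with a self-adjoint
generator. Expansion in eigenfunctions shows that it is stationary. By
Proposition \ref{prop:unique}, $f(t)\to g$.

Let $S_t$ denote the semiflow on $\{f\in L^2:\int f=1\}$. The map $S_1$ is smooth
near $g$. Its derivative $e^{\mathcal L}$ is compact, and its eigenvalues of
modulus greater than $1$ have total multiplicity $j\ge2$. By the center-stable
manifold theorem \cite[Section 5]{HPS}, the points whose forward orbit stays
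close enough to $g$ lie on a $C^1$ submanifold of codimension $j$. Write it as
$\{\Psi=0\}$, where $\Psi$ is a $C^1$ submersion from a neighborhood of $g$ to
$\R^j$. If $f(t)\to g$, then $\Psi(S_Tf(0))=0$ for some integer $T\ge1$.

Along any solution, the linearized equation on $\{h\in L^2:\int h=0\}$ has the
form $h'=D\Delta h+K(t)h$, with uniformly bounded operators $K(t)$. So does its
time-reversed adjoint. By backward uniqueness \cite{LM}, a solution of such an
equation which vanishes at the final time vanishes identically. Thus the
derivative of $S_T$ has dense range, and this remains true when it is restricted
to continuous $h$.

It follows that $\Psi\circ S_T$ is a submersion on the open set of strictly
positive densities where it is defined. Its zero set is nowhere dense. The
strictly positive densities are open and dense among all densities, so the union
over $T$ gives (b).
\end{proof}

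The ESS of the game (\ref{game}) lies on the boundary. A change of the payoffs
which does not affect (\ref{lin}) moves it to the interior, and completes the
answer to our question.

\begin{corollary}\label{cor:main}
Let $N\ge2$ and $D>0$. Equation (\ref{model}) has a globally attracting
stationary density for every $N$ strategies game with an interior ESS if and
only if $N=2$. For each $N\ge4$ there is a game with an interior ESS whose
stationary density is unique and linearly unstable, and whose mean strategy
converges only for a meager set of initial densities.
\end{corollary}

\begin{proof}
Theorems \ref{thm:two} and \ref{thm:three} cover $N=2,3$. Let $N\ge4$. By scaling
it is enough to treat one value of $D$. Fix $R,c,D$ and $\delta>0$ as in Theorem
\ref{thm:four}, put $\bar p=\int p_Ng$, and consider
\[
\widetilde W(m)=(R-\delta P)m+c\Big(\frac{2m_N}{\bar p}-1\Big)\one .
\]
Its linear part $R-\delta P-(2c/\bar p)\one\one^T$ has negative definite
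symmetric part. It vanishes at the interior point given by $Pm=0$ and
$m_N=\bar p/2$, which is therefore an ESS. The density $g$ is still stationary,
and (\ref{lin}) is unchanged. So $g$ is linearly unstable.

The proof of Proposition \ref{prop:unique} shows that every stationary density
is $g_{t\one}$ for some $t\in\R$. Here $t=c(2\mu(t)/\bar p-1)$, with
$\mu(t)=\int p_Ng_{t\one}$. By (\ref{load}), $t\mu(t)$ is the lowest eigenvalue of
$-D\Delta+tp_N$. This eigenvalue is concave in $t$ and vanishes at $0$, so $\mu$
is nonincreasing. Hence $t=c$ is the only solution. The proof of Theorem
\ref{thm:four}(b) now applies without change.
\end{proof}

\subsection{A special case: the Rock-Scissors-Paper game}

Let $n=3$ and let $R$ be the standard Rock-Scissors-Paper matrix. For $\delta=0$
the game (\ref{game}) is
\[
\mathcal A=\begin{pmatrix}0&1&-1&c\\-1&0&1&c\\1&-1&0&c\\-c&-c&-c&0\end{pmatrix}.
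\]
For $c>1$, each of the first three strategies strictly dominates the fourth.
Without the fourth strategy all solutions converge, for every $D>0$. With it,
Theorem \ref{thm:four} shows that generic solutions do not converge, for every
small $D$. Increasing $\delta$ produces periodic solutions.

\begin{theorem}[Periodic solutions]\label{thm:hopf}
Let $R$ be the standard Rock-Scissors-Paper matrix and let $c>0$. For every
sufficiently small $D$ there is $\delta>0$, of order $D^{2/3}$, such that the game
(\ref{game}) has a global ESS and (\ref{model}) has a nonconstant periodic
solution consisting of positive densities.
\end{theorem}

\begin{proof}
We use the Hopf theorem of Crandall and Rabinowitz \cite{CR}. It applies to
smooth one-parameter families of semilinear equations whose linear part generates
an analytic semigroup and has compact resolvent. Suppose that an algebraically
simple eigenvalue crosses the imaginary axis with nonzero speed at $s_*\ne0$, and
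that $js_*$ is not an eigenvalue for $j=0,2,3,\dots$ Then there are nonconstant
periodic solutions arbitrarily close to the equilibrium, for parameters
arbitrarily close to the critical one.

Here $\omega=\sqrt3$. By (\ref{root}), $\re s(0)>0>\re s(\eps)$. So
$s_*=s(\delta_*)$ is purely imaginary for some
$\delta_*=\beta/\gamma^2+O(\eps^{5/2})$. Cauchy's estimate gives
$e'(s_*)=O(\eps^{5/2})$, and differentiating (\ref{fixed}) yields
$s'(\delta_*)=-\gamma+O(\eps^2)$. The crossing thus has nonzero speed.

Put $\Lambda=i\sqrt3-\delta_*$. The operator (\ref{lin}) is a rank two
perturbation of $-H$, with perturbation determinant
$(1-\Lambda k(s))(1-\bar\Lambda k(s))$. Outside the spectrum of $-H$, the
algebraic multiplicity of an eigenvalue is its order as a zero of this
determinant \cite[Chapter IV, Section 6]{Kato}. At $s_*$ the first factor has a
simple zero, and the second equals $1-\bar\Lambda/\Lambda\ne0$. So $s_*$ is simple.
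The determinant does not vanish at $0$, because $k(0)$ is real. It does not
vanish at $js_*$ for $j\ge2$, because Lemma \ref{lem:k} gives
$|\Lambda k(js_*)|\le\frac12+o(1)$, uniformly in $j$.

The Hopf theorem gives periodic solutions of unit mass arbitrarily close to $g$
in $L^2$. By parabolic smoothing they are close to $g$ uniformly, and hence
positive.
\end{proof}

\section{Conclusions}

In the mixed strategies model with diffusion, an interior ESS guarantees
convergence to a single population only when there are two pure strategies. With
three strategies uniqueness can fail. With four, a strictly dominated strategy
can turn the damping effect of small mutations into amplification.

Several questions remain open. Theorem \ref{thm:two} does not cover games with
$\alpha>0$, for which convergence was also observed in \cite{RR}. The construction
of Theorem \ref{thm:three} uses the unequal angles of the triangle in \cite{BNP},
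and we do not know whether it has an analogue on an equilateral triangle. We have
not determined the stability of its two stationary densities, or that of the
periodic solutions in Theorem \ref{thm:hopf}. Finally, Theorem \ref{thm:four} does
not give the amplitude of the oscillations as $D\to0$.

\end{document}
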